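# Top-Two Mixup: Nearly Optimal Private Mixing for Finding a Correlated Pair of Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) with parameter $\epsilon$ certifies a model against about $1/\epsilon$ poisoned training records. DP-InstaHide obtains such a certificate by averaging random groups of $k$ records and adding Laplacian noise. At a fixed noise level, mixing improves its $\epsilon$ by a factor of $k$. This leaves open how much mixing can help when the released data must remain useful and the noise may be replaced by any randomizer.

We answer this question for the task of finding the one pair of pixels, out of $d$, that has a fixed correlation $\rho\in(0,1)$. Suppose there are $n\ge d^4$ records, and groups are drawn independently and mixed with equal weights. Under pure DP, DP-InstaHide needs $n\epsilon=\Omega(d^2)$ at every width, which can be matched up to logarithms without mixing. Releasing only the positions of the two brightest noisy pixels gives a gain exponential in $k$ for $k$ up to about $\log_2 d$, and reaches $n\epsilon=\tilde O(d^{2/(1+\rho)})$ at polylogarithmic width. We prove that no width, release size or randomizer improves this exponent. For $(\epsilon,n^{-2})$-DP, the optimal $n\epsilon$ is $d^{1/(1+\rho)}$, up to factors polylogarithmic in $n$.

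## 1 Introduction

Training data collected without supervision may contain records planted by an attacker. One defense is to replace the dataset by a differentially private version, so that any model trained on it inherits a certificate against poisoning (Ma et al., 2019). The certificate covers about a $1/(n\epsilon)$ fraction of the $n$ records, so we call $n\epsilon$ the *privacy cost* of the defense.

DP-InstaHide (Borgnia et al., 2021) builds the private dataset with mixup (Zhang et al., 2018). It releases $T$ averages of $k$ random records, each with Laplacian noise of scale $\sigma$. On data of unit $\ell_1$ diameter it satisfies $\epsilon\le T/(k\sigma)$. Averaging also weakens the structure that a learner is looking for, so this factor of $k$ does not tell us what is gained at equal accuracy. Nor does it tell us whether Laplacian noise makes good use of a mixture.

In this work, we determine the gain for a basic task that cannot be solved from the mean image. The records have $d$ binary pixels, one unknown pair has constant correlation $\rho$, and the learner must find that pair. We keep the independent, equally weighted groups of DP-InstaHide and allow an arbitrary randomizer to act on each mixture. For pure DP and $n\ge d^4$, we show the following, up to logarithmic factors.

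- **Laplacian noise wastes the advantage.** DP-InstaHide costs at least $d^2$ at every width. This is the optimal cost without mixing.
- **A different randomizer gains exponentially.** Reporting the two brightest noisy pixels costs $d^2(1+\rho)^{-k}$ for $k\le\log_2(d/\log d)$. This is optimal at each such width.
- **The gain has a sharp ceiling.** The same randomizer costs $d^{2/(1+\rho)}$ at width $\lceil\log^2d\rceil$, and no randomizer does better at any width.

Under approximate DP with $\delta=n^{-2}$, the optimal costs are the square roots of these, up to factors polylogarithmic in $n$. The theorems below also cover smaller datasets when $\epsilon$ is small. Our main contribution is the lower bound, which permits nonlinear randomizers, arbitrary output spaces and unlimited reuse of records.

### 1.1 Related Work

**Private mixing** has mostly been analyzed for a fixed noise distribution. Lee et al. (2019) give Rényi bounds for Gaussian noise, and Li et al. (2022) optimize the width of that mechanism for least squares. InstaHide (Huang et al., 2020) uses a random sign mask and was broken by Carlini et al. (2021). The latter work also shows that useful encodings of nontrivial concept classes admit a distinguishing advantage of $\Omega(1/n)$. That bound is very general but does not grow with the dimension. We know of no earlier matching bounds over all widths and randomizers.

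**Restricted models of privacy** have strong lower bounds for finding a biased parity. For parities of two bits, the bounds are of order $d^2$ in the non-interactive local model (Edmonds et al., 2020) and of order $d$ in the pan-private and robust shuffle models (Cheu & Ullman, 2021). Asi et al. (2026) prove a similar square-root bound for selection from noisy aggregates. These results do not cover a nonlinear randomizer applied to a sum of records, and our privacy costs have smaller exponents. Feldman & Ghazi (2017) show that joint access to $k$ records can add power. With unrestricted access, the exponential mechanism solves our task at cost $O(\log d)$ (McSherry & Talwar, 2007). Our ceiling is therefore the price of seeing only averages.

**Correlation detection** on this distribution is the light bulb problem of Valiant (1988). Dagan & Shamir (2018) bound its communication and memory cost when the correlation is polynomially small. The exponent $2/(1+\rho)$ is known from bucketing algorithms (Dubiner, 2010), and the large-deviation calculation in our upper bound comes from that setting. Hypercontractivity was used for hashing lower bounds by Motwani et al. (2007).

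We borrow several other ideas. Noisy selection of the largest scores is standard (Bhaskar et al., 2010). Lemma 1 is a Hellinger form of the principle that privacy at level $n^{-1/2}$ hides a resampling of the whole dataset (Bun et al., 2023). Lemma 2 is modeled on max-information bounds (Rogers et al., 2016), and Lemma 4 on moment bounds for degenerate U-statistics (Giné et al., 2000).

## 2 Private Mixing as a Defense on a Planted Correlation Task

A dataset consists of $n$ records in $[-1,1]^d$. A *mixing release* has a width $k\le n$, a size $T$ and a randomizer $Q$. Independently $T$ times, it draws $k$ distinct records uniformly, computes their sum $y$, and outputs a sample from the distribution $Q(y)$. Using sums in place of averages only changes the scale.

Two datasets are *neighbors* if they differ by the replacement of one record. A release $\mathcal M$ is $(\epsilon,\delta)$-DP if
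$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all neighbors $D,D'$ and events $E$. The link to poisoning is the following.

**Theorem 1 (Ma et al., 2019).** *Let $J(D)$ be the expected value of a nonnegative attack cost for an $(\epsilon,0)$-DP learner trained on $D$. If $D'$ differs from $D$ in at most $l$ records, then $J(D')\ge e^{-l\epsilon}J(D)$.*

Let $P_0$ be uniform on $\{\pm1\}^d$. For each of the $N=\binom d2$ pairs $S=\{i,j\}$, let $P_S$ have density $1+\rho x_ix_j$ with respect to $P_0$. A release is *useful* if some learner, given only the release, returns $S$ with probability at least $2/3$ whenever $D\sim P_S^n$. Our bounds are stated in terms of
$$G_k=\max\left\{d^2(1+\rho)^{-k},\ d^{2/(1+\rho)}\right\}.$$
The first term is the larger for $k\le\log_2d$, and the second for $k\ge\log^2d$.

Throughout, $\rho\in(0,1)$ is fixed and $d$ is sufficiently large in terms of $\rho$. The symbol $\lesssim$ and the constants $C$ depend only on $\rho$, and $\tilde O$ also hides powers of $\log d$. We set $c=10^{-3}$, $q=k/n$ and $\Lambda=n\epsilon$.

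Write $M_D$ for the law of one output on the dataset $D$. The index $\mu$ denotes either $0$ or a pair. Under $\mathbb E_\mu$ and $\Pr_\mu$, the records $X_1,\dots,X_k$ are independent draws from $P_\mu$, their sum is $Y$, and $Z\sim Q(Y)$. The law of $Z$ is $R_\mu=\mathbb E_{D\sim P_\mu^n}M_D$. Each argument uses finitely many inputs of $Q$, so we may write $f_z(y)$ for the density of $Q(y)$ under a common measure. We write integrals over $z$ as sums.

We use the Hellinger metric, $H^2(\nu,\nu')=\sum_z(\sqrt{\nu(z)}-\sqrt{\nu'(z)})^2$. Total variation is at most $H$. The square $H^2$ is jointly convex and subadditive over products, and $1-H^2/2$ is multiplicative over products. Two laws that satisfy the $(\epsilon,\delta)$ inequality in both directions have
$$H^2\le\epsilon^2/2+2\delta.\tag{1}$$
Indeed, on $\{\nu>\nu'\}$, lowering $\nu$ to $\min(\nu,e^\epsilon\nu')$ changes the sum by at most $\delta$, and each remaining term is at most $\nu(z)\epsilon^2/4$. The other side is symmetric.

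The outputs of a release are dependent because they share a dataset. Our first lemma removes this dependence.

**Lemma 1.** *Let $\eta$ be the supremum of $H(M_D,M_{D'})$ over neighbors.*

*(a) For $D\sim P_S^n$, the release is within $\eta\sqrt{nT}$ of $R_S^{\otimes T}$ in total variation.*

*(b) If the release is $(\epsilon,\delta)$-DP with $\epsilon\le1/2$ and $\delta\le\epsilon^2$, then $T\eta^2\le5\epsilon^2$.*

*(c) If it is $(\epsilon,0)$-DP, then $M_D\le e^{\epsilon/T}M_{D'}$ for all neighbors, and $nT\eta^2\le k\epsilon/2$.*

*Proof.* (a) The Efron–Stein inequality bounds a variance by half the sum of the mean squared changes caused by resampling each record. Apply it to $\sqrt{M_D(z)}$ and sum over $z$. For an independent copy $\tilde D$ of $D$, this gives $\mathbb EH^2(M_D,M_{\tilde D})\le n\eta^2$. By convexity, $\mathbb EH^2(M_D,R_S)\le n\eta^2$. Subadditivity and convexity finish the claim.

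(b) By (1), $(1-\eta^2/2)^T\ge1-5\epsilon^2/4$. Take logarithms.

(c) Apply privacy to events of the form $E^T$ to get the first claim. It implies $(\sqrt{M_D}-\sqrt{M_{D'}})^2\le|M_D-M_{D'}|\,\epsilon/(4T)$ pointwise. The replaced record is drawn with probability $q$, so $\sum_z|M_D-M_{D'}|\le2q$. ∎

Our lower bounds assume one of two conditions:

- **(P)** The release is $(\epsilon,0)$-DP with $\epsilon\le c/\min(k,\sqrt n)$.
- **(A)** The release is $(\epsilon,\delta)$-DP with $\epsilon\le c/\sqrt n$ and $\delta\le\epsilon^2$.

Under either condition, Lemma 1 shows that the learner of a useful release succeeds on $R_S^{\otimes T}$ with probability at least $0.6$. On any fixed law $R^{\otimes T}$, it returns $S$ with probability at most $1/N$ on average over $S$. Hence, for every $R$,
$$\frac TN\sum_SH^2(R_S,R)\ge(0.6-1/N)^2\ge\frac14.\tag{2}$$

### 2.1 Laplacian Noise

DP-InstaHide is the release that outputs $y+\xi$, where $\xi$ has independent Laplacian coordinates of some scale $s$.

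**Theorem 2.** *If DP-InstaHide is useful and satisfies (P), then $n\epsilon\ge d^2/8$, whatever the values of $k$, $s$ and $T$.*

*Proof.* Let every record of $D$ equal $-\mathbf 1$, and change one to $\mathbf 1$. Far out in the positive orthant, the density ratio of one output is $1-q+qe^{2d/s}$. Lemma 1(c) gives $q(e^{2d/s}-1)\le2\epsilon/T$, so $n\epsilon\ge Tkd^2/s^2$.

Shifting a Laplacian variable by $t$ moves it by $H^2=2-2(1+|t|/2s)e^{-|t|/2s}\le t^2/(4s^2)$. Since $\mathbb EY_i^2=k$, both $R_S$ and $R_0$ are within $H^2\le k/(2s^2)$ of the law that has only noise in the coordinates $S$. Thus $H^2(R_S,R_0)\le2k/s^2$, and (2) gives $Tk/s^2\ge1/8$. ∎

### 2.2 Top-Two Mixup

*Top-two mixup* computes $W=y+\xi$ with $s=2/\log(8k)$ and outputs only the positions of the two largest entries. The learner returns the most frequent pair.

**Theorem 3.** *Suppose $k\le\log_2(d/\log d)$ or $k=\lceil\log^2d\rceil$. There are $T,n_0=\tilde O(G_k)$ such that, for every $n\ge n_0$, top-two mixup is useful and is*

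- *$(\epsilon,0)$-DP with $n\epsilon=\tilde O(G_k)$;*
- *$(\epsilon,\delta)$-DP with $n\epsilon=\tilde O(\sqrt{G_k\log(1/\delta)})$, for every $\delta\in(0,1/2)$.*

*Proof.* We begin with privacy. Let $\|y-y'\|_\infty\le2$. If the noise $\xi$ selects $\{i,j\}$ on input $y$, then $\xi+4e_i+4e_j$ selects it on input $y'$. Hence $Q(y)\le e^{8/s}Q(y')=(8k)^4Q(y')$.

Sampling $k$ of $n$ records turns $\epsilon_0$-DP into $\log(1+q(e^{\epsilon_0}-1))$-DP (Balle et al., 2018). One output is therefore $\epsilon_1$-DP with $\epsilon_1=k(8k)^4/n$. By composition (Dwork & Roth, 2014), the release is $(T\epsilon_1,0)$-DP and
$$\left(\epsilon_1\sqrt{2T\log(1/\delta)}+T\epsilon_1(e^{\epsilon_1}-1),\ \delta\right)\text{-DP}.$$
Set $n_0=100Tk^2(8k)^8$, so that $nT\epsilon_1^2\le1/100$. Both privacy claims follow once $T=\tilde O(G_k)$. By (1) and Lemma 1(a), it remains to recover $S$ from $R_S^{\otimes T}$ with probability $0.9$.

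For $S'\ne S$, delete a coordinate in $S\setminus S'$. The remaining entries of $W$ are independent and identically distributed, so $R_S(S')\le p_0:=1/\binom{d-1}2$. We will show that $p_1=R_S(S)$ satisfies
$$p_1\ge(1+\rho/4)p_0,\qquad1/p_1=\tilde O(G_k).\tag{3}$$
Then $T=\lceil C\log d/p_1\rceil$ suffices, by Chernoff bounds at the threshold $(1-\rho/10)Tp_1$ and a union bound over pairs. Write $S=\{i,j\}$ and $V=\max_{l\notin S}W_l$. The variable $V$ is independent of $(W_i,W_j)$ and has the same law under $P_S$ and $P_0$.

First let $k\le\log_2(d/\log d)$. For $v\ge k$,
$$\Pr_\mu(W_i>v,\ W_j>v)=\tfrac14e^{-2v/s}\,\mathbb E_\mu e^{(Y_i+Y_j)/s}.$$
This is larger under $P_S$ than under $P_0$ by the factor $\gamma=(1+\rho\tanh^2(1/s))^k$. By the symmetry of $P_0$,
$$p_1\ge\frac\gamma N\Pr_0(\text{at least three entries of }W\text{ are}\ge k).$$
Each entry is at least $k$ with probability at least $2^{-k-1}\ge\log d/(2d)$, so the last probability is $1-o(1)$. Also $\tanh^2(1/s)\ge1-4e^{-2/s}=1-1/(2k)$. Hence $\gamma\ge1+\rho/2$ and $\gamma\ge\frac34(1+\rho)^k$, which proves (3).

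Now let $k=\lceil\log^2d\rceil$ and $a=\sqrt{2k\log(4d)}$. The exponential moment at $u=a/k$ gives
$$\Pr(W_l\ge a)\le\frac{e^{-a^2/(2k)}}{1-s^2u^2}\le\frac1{2d}.$$
Thus $\Pr(V<a)\ge1/2$. Requiring also $\xi_i,\xi_j\ge0$, we get $p_1\ge\frac18\Pr_S(Y_i,Y_j\ge a)$.

Let $K$ count the records whose pixels $i$ and $j$ agree. With probability at least $1/2$ we have $K\ge\lfloor k(1+\rho)/2\rfloor$, and we condition on such a $K$. Then $(Y_i,Y_j)=(U+U',U-U')$, where $U$ and $U'$ are independent sums of $K$ and $k-K$ uniform signs. We have $\Pr(|U'|\le1)\ge1/(k+1)$. Choose an integer $m\in[a+1,a+3]$ with the parity of $K$. The entropy lower bound for binomial coefficients gives
$$\Pr(U=m)\ge\frac1{k+1}\exp\left(-\frac{m^2}{2K}-\frac{m^4}{K^3}\right).$$
Here $m^2/(2K)\le\frac2{1+\rho}\log d+O(1)$ and $m^4/K^3=O(1)$. Hence $p_1\gtrsim d^{-2/(1+\rho)}/\log^4d$, which proves (3). ∎

*Remark:* Top-two mixup is a post-processing of DP-InstaHide. Discarding all but two positions lowers the privacy loss of a group from $2d/s$ to at most $8/s$. The noise therefore need not grow with the dimension, and the joint tail of the correlated pair survives.

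## 3 Beyond Laplacian Noise: A Matching Limit for Every Randomizer

The lower bound has two parts. Privacy limits the information that one output carries about its mixture. In turn, an output that carries $p$ nats can give evidence about only $O(p^2)$ pairs, at a strength that hypercontractivity controls. The tail bound in the first part decays as $1/p^2$, which cancels the growth in the second part. This cancellation makes the result uniform in $k$.

### 3.1 What Privacy Allows a Mixture to Reveal

Define the information density $\iota_\mu=\log\big(f_Z(Y)/R_\mu(Z)\big)$.

**Lemma 2.** *Suppose $\Lambda\le d^2$. Set $B=C\Lambda\log^4d$ under (P), or $B=C\Lambda^2\log^2d$ under (A). Then for all $y,y'\in[-k,k]^d$, all $\mu$ and all $t\ge2$,*
$$T\,H^2(Q(y),Q(y'))\le B,\tag{4}$$
$$T\Pr_\mu(\iota_\mu>t)\le B/t^2+c.\tag{5}$$

*Proof under (P).* The constant datasets with records $y/k$ and $y'/k$ are at most $n$ replacements apart, so $Q(y)\le e^{\Lambda/T}Q(y')$. By (1), $H^2\le\min\{2,\Lambda^2/(2T^2)\}\le\Lambda/T$, which proves (4). If $T\ge\Lambda$, then $\iota_\mu\le1$ and (5) holds. We may therefore assume $T<\Lambda$.

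Suppose $k<32\log d$, and put $m=\max(k,\lceil1/\epsilon\rceil)\le n$. In the constant dataset $y'/k$, replace $m$ records by $y/k$. A group consists entirely of replaced records with probability $\binom mk/\binom nk\ge(e\Lambda)^{-k}$. So $Q(y)\le(e\Lambda)^ke^{m\epsilon/T}Q(y')$, and $\iota_\mu\lesssim\log^2d$. Together with $T<\Lambda$, this gives (5).

Suppose $k\ge32\log d$, and put $b=\sqrt{8k\log d}\le k/2$. Hoeffding's inequality gives $T\Pr_\mu(\|Y\|_\infty>b)\le2Td^{-3}\le c$. Let $\|y\|_\infty\le b$ and $\|v\|_\infty\le1/2$. In the constant dataset $y/k$, replace one record by $y/k+v$. By Lemma 1(c),
$$(1-q)Q(y)+qQ(y+v)\le e^{\epsilon/T}Q(y).$$
Thus $Q(y+v)\le(1+w)Q(y)$, where $w=2\Lambda/(Tk)$. Any two points of the box $[-b,b]^d$ are joined by at most $5b$ such steps, and the box has probability at least $1/2$. For $Y$ in the box,
$$\iota_\mu\le\log2+5b\log(1+w)\le1+5b\sqrt w.$$
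This can exceed $t\ge2$ only if $100b^2w\ge t^2$. In that case $T\le1600\Lambda\log d/t^2$, which proves (5).

*Proof under (A).* The same constant datasets give $H(Q(y),Q(y'))\le n\eta$, so (4) follows from Lemma 1(b).

For (5), we use the jointly convex divergence
$$\Delta(\nu,\nu')=\sum_z\frac{(\nu-\nu')^2}{\nu'+q\nu}\ \ge\ H^2(\nu,\nu').$$
Let $w$ be a sum of $k-1$ records. Put $a=w/(k-1)$, with $a=0$ if $k=1$, and put $A_w=Q(ka)$. In the constant dataset $a$, replace one record by $x$. The law of one output changes from $A_w$ to $(1-q)A_w+qQ(w+x)$. Both densities are at most $A_w+qQ(w+x)$, so
$$\Delta(Q(w+x),A_w)\le\frac{4\eta^2}{q^2}\le\beta:=\frac{20\Lambda^2}{Tk^2}.$$

We now reveal the records one at a time. Let $\nu_i(z)=\mathbb E_\mu[f_z(Y)\mid X_1,\dots,X_i]$ and $r_i=\nu_i/\nu_{i-1}$. Then $\nu_i$ is the conditional law of $Z$, and $\iota_\mu=\sum_i\log r_i(Z)$. Fix $i$ and let $A=\mathbb E_\mu[A_{Y-X_i}\mid X_1,\dots,X_{i-1}]$. Since $Y-X_i$ does not involve $X_i$, convexity gives
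$$\Delta(\nu_i,A)\le\beta,\qquad\Delta(\nu_{i-1},A)\le\beta,\qquad\text{and so}\qquad H^2(\nu_i,\nu_{i-1})\le4\beta.$$

Put $u=d^5$. If $r_i>u^2$, then $\nu_i>uA$ or $\nu_{i-1}<A/u$. In the first case, $\nu_i(z)$ is at most $4(1/u+q)$ times the corresponding term of $\Delta(\nu_i,A)$. In the second, $\nu_{i-1}(z)$ is at most $6/u$ times the corresponding term of $\Delta(\nu_{i-1},A)$. Therefore
$$T\Pr_\mu(\exists i:r_i(Z)>u^2)\le Tk\beta\left(\frac{10}u+4q\right)\le\frac{200}d+80n\epsilon^2\le c.$$

Outside this event, $\iota_\mu=\sum_i\zeta_i$ with $\zeta_i=\log\min(r_i(Z),u^2)$. Considering $r\le4$ and $r>4$ separately shows that $r\log^2\min(r,u^2)\lesssim(\sqrt r-1)^2\log^2d$. Hence
$$\mathbb E_\mu\zeta_i^2=\mathbb E_\mu\sum_z\nu_{i-1}\,r_i\log^2\min(r_i,u^2)\lesssim\beta\log^2d.$$
By Cauchy–Schwarz, $T\,\mathbb E_\mu(\sum_i\zeta_i)^2\lesssim Tk^2\beta\log^2d\lesssim\Lambda^2\log^2d$. Markov's inequality gives (5). ∎

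### 3.2 What a Mixture Can Say about the Pair

We need Bonami's inequality (O'Donnell, 2014, Theorem 9.21): a polynomial $g$ of degree at most $m$ in independent uniform signs satisfies $\|g\|_r\le(r-1)^{m/2}\|g\|_2$ for $r\ge2$. Norms and expectations in this subsection are taken under $P_0$.

Let $L_S$ be the likelihood ratio of $Y$ under $P_S$ against $P_0$. It depends only on $(Y_i,Y_j)$, and its conditional mean given either coordinate is $1$. In particular, the functions $L_S-1$ are pairwise orthogonal.

**Lemma 3.** *We have $\|L_S\|_2\le1/(1-\rho)$. Moreover, there is a $\lambda\ge1$ such that $\pi=\mathbb E_0(L_S-\lambda)_+$ satisfies $\lambda/N+\pi\lesssim(\log d)/G_k$.*

*Proof.* Let $\chi_m$ be the $m$th elementary symmetric polynomial in $k$ signs, normalized in $L^2$ and viewed as a function of their sum. The functions $\chi_0,\dots,\chi_k$ form an orthonormal basis, and $\mathbb E_S[\chi_m(Y_i)\chi_{m'}(Y_j)]=\rho^m\mathbf 1\{m=m'\}$. Thus $L_S=\sum_m\rho^m\chi_m(Y_i)\chi_m(Y_j)$. For $2\le r<1+1/\rho$, Bonami's inequality gives
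$$\|L_S\|_r\le\sum_m\rho^m(r-1)^m\le\frac1{1-\rho(r-1)}.$$
The case $r=2$ is the first claim.

Next take $r-1=(1-1/\log d)/\rho$ and $\lambda=d^{2\rho/(1+\rho)}\log d$. Then
$$\pi\le\lambda^{1-r}(\log d)^r\le e^2d^{-2/(1+\rho)}\log d,$$
and $\lambda/N\lesssim d^{-2/(1+\rho)}\log d$. Alternatively, $\lambda=(1+\rho)^k$ gives $\pi=0$. Use the better of the two choices. ∎

Let $\psi(t)=t^2$ for $|t|\le1$ and $\psi(t)=2|t|-1$ otherwise. This function is even and convex, and $\psi(mt)\le m^2\psi(t)$ for $m\ge1$. It satisfies
$$(\sqrt{1+t}-1)^2\le\psi(t)\le2\min(t^2,|t|),\qquad\psi\Big(\sum_{l=1}^mt_l\Big)\le m\sum_{l=1}^m\psi(t_l),\tag{6}$$
where the leftmost inequality is for $t\ge-1$. For a function $h$ of $(Y_i,Y_j)$, write $\Pi h=h-\mathbb E[h\mid Y_i]-\mathbb E[h\mid Y_j]+\mathbb Eh$. We split
$$L_S-1=g_S+g_S',\qquad g_S=\Pi\min(L_S,\lambda),\qquad g'_S=\Pi(L_S-\lambda)_+.$$
Note that $\mathbb E|g'_S|\le4\pi$.

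**Lemma 4.** *Let $p\ge1$ be an integer. If $\varphi(Y)$ satisfies $|\varphi|\le e^p$ and $m:=\mathbb E|\varphi|\le2$, then $\sum_S\psi(\mathbb E[\varphi g_S])\lesssim p^2\lambda m$.*

*Proof.* Let $a_S$ be $\mathbb E[\varphi g_S]$ clipped to $[-1,1]$, and set $\Gamma=\sum_Sa_Sg_S$ and $\tau=\mathbb E[\varphi\Gamma]$. Then $\sum_Sa_S^2\le\tau$, and the sum we must bound is at most $2\tau$.

Write $h(Y_i,Y_j)=\min(L_S,\lambda)$, let $Y'$ be an independent copy of $Y$, and put
$$\partial_S=h(Y_i,Y_j)-h(Y_i,Y_j')-h(Y_i',Y_j)+h(Y_i',Y_j').$$
Then $g_S=\mathbb E[\partial_S\mid Y]$. Let $\bar h_S$ be the average of these four values of $h$. We have $0\le\bar h_S\le\lambda$ and $\partial_S^2\le16\lambda\bar h_S$.

Exchanging $Y_i$ with $Y_i'$ preserves the joint law and negates $\partial_S$ exactly when $i\in S$. We may therefore multiply each $\partial_{\{i,j\}}$ by $\omega_i\omega_j$, for independent uniform signs $\omega$. Jensen's inequality, followed by Bonami's inequality in $\omega$, gives
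$$\mathbb E\Gamma^{2p}\le K^p\,\mathbb EV^p,\qquad K=64p^2\lambda,\qquad V=\sum_Sa_S^2\bar h_S.$$

Averaging $\bar h_S$ over the variables at either index of $S$ gives at most $1$. So $\mathbb EV\le\tau$. Likewise, given the variables at any set of at most $2p$ indices, $V$ has conditional mean at most $\tau+2p^2\lambda$. Expanding $V^p$ and conditioning one factor at a time yields $\mathbb EV^p\le\tau(\tau+K)^{p-1}$.

By Hölder's inequality,
$$\tau^{2p}\le m^{2p-1}\,\mathbb E\big[|\varphi|\Gamma^{2p}\big]\le m^{2p-1}e^pK^p\,\tau(\tau+K)^{p-1}.$$
With $u=\tau/K$, this implies $u\le em\sqrt{1+u}$. Since $m\le2$, the number $u$ is bounded by an absolute constant. The same inequality then gives $u\lesssim m$. ∎

### 3.3 A Lower Bound for All Mixing Releases

**Theorem 4.** *Consider a useful mixing release with any width $k$, size $T$ and randomizer $Q$. Then*
$$n\epsilon\gtrsim\frac{G_k}{\log^8d}\quad\text{under (P)},\qquad\qquad n\epsilon\gtrsim\frac{\sqrt{G_k}}{\log^3d}\quad\text{under (A)}.$$

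*Proof.* Since $G_k\le d^2$, we may assume $\Lambda\le d^2$. It suffices to show that the quantity $B$ of Lemma 2 satisfies $B\gtrsim G_k/\log^4d$.

Let $\operatorname{avg}$ denote the average over $\mu$ with weight $1/2$ on $0$ and weight $1/(2N)$ on each pair. Put $\bar R=\operatorname{avg}R_\mu$ and $F=F_z(y)=f_z(y)/\bar R(z)$, and write $\bar{\mathbb E}$ for expectation over $z\sim\bar R$. For each $z$, we have $\mathbb E_\mu F=R_\mu(z)/\bar R(z)$, and in particular $\mathbb E_0F\le2$.

By (4) and convexity, $\bar{\mathbb E}(\sqrt F-1)^2\le B/T$ for every value $y$ of $Y$. Hence, for every such $y$,
$$\bar{\mathbb E}\big[(F-1)^2\mathbf 1\{F\le4\}\big]\le9B/T,\qquad\bar{\mathbb E}\big[F\,\mathbf 1\{F>4\}\big]\le4B/T.\tag{7}$$
Also $\log F_Z(Y)\le\iota_\mu+2\log d$. So (5) gives, for $p\ge4\log d$,
$$T\,\bar{\mathbb E}\,\mathbb E_\mu\big[F\,\mathbf 1\{F>e^p\}\big]=T\Pr_\mu(F_Z(Y)>e^p)\le4B/p^2+c.\tag{8}$$

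We now divide $F$ into layers. Let $p_\ell=2^{\ell-1}\lceil4\log d\rceil$, and let $J\ge1$ be the first index with $4B/p_J^2\le c$. Then $J\lesssim\log d$. Write
$$F-1=\varphi_0+\varphi_1+\dots+\varphi_J+\varphi_*,$$
where the summands are the restrictions of $F-1$ to the events that $F$ lies in
$$[0,4],\quad(4,e^{p_1}],\quad(e^{p_1},e^{p_2}],\quad\dots,\quad(e^{p_{J-1}},e^{p_J}],\quad(e^{p_J},\infty).$$
For $1\le\ell\le J$, put $m_\ell=\mathbb E_0|\varphi_\ell|\le2$. By (7), $p_1^2\,\bar{\mathbb E}m_1\lesssim B\log^2d/T$. For $2\le\ell\le J$, (8) and the minimality of $J$ give $p_\ell^2\,\bar{\mathbb E}m_\ell\le32B/T$. Applying (8) also at $p_J$, we obtain
$$\sum_{\ell=1}^Jp_\ell^2\,\bar{\mathbb E}m_\ell\lesssim\frac{B\log^2d}T,\qquad\bar{\mathbb E}\,\mathbb E_\mu\varphi_*\le\frac{2c}T.\tag{9}$$

Next we show that usefulness forces the lower layers to carry signal. Define
$$v_S=\mathbb E_0\big[(\varphi_0+\dots+\varphi_J)(L_S-1)\big],\qquad v_0=0,\qquad w_\mu=v_\mu+\mathbb E_\mu\varphi_*.$$
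The difference $\mathbb E_\mu F-w_\mu$ does not depend on $\mu$, and $\operatorname{avg}\mathbb E_\mu F=1$. Therefore $\mathbb E_\mu F-1=w_\mu-\operatorname{avg}w$. By (2), (6), Jensen's inequality and (9),
$$\frac18\le T\operatorname{avg}H^2(R_\mu,\bar R)\le4T\,\bar{\mathbb E}\operatorname{avg}\psi(w_\mu)\le8T\,\bar{\mathbb E}\operatorname{avg}\psi(v_\mu)+32c.$$
As $32c<1/8$, we conclude that
$$T\,\bar{\mathbb E}\sum_S\psi(v_S)\gtrsim N.\tag{10}$$

Finally, we bound the same quantity from above. Split $v_S$ into $J+2$ terms:
$$v_S=\mathbb E_0[\varphi_0(L_S-1)]+\sum_{\ell=1}^J\mathbb E_0[\varphi_\ell g_S]+\mathbb E_0\Big[g_S'\sum_{\ell=1}^J\varphi_\ell\Big].$$
We apply $T\,\bar{\mathbb E}\sum_S\psi(\cdot)$ to each term.

- The first contributes $O(B)$, by Bessel's inequality for the orthogonal functions $L_S-1$, Lemma 3 and (7).
- The middle terms together contribute $O(\lambda B\log^2d)$, by Lemma 4 and (9).
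- The last contributes at most $32N\pi B$. Here we use $\psi(t)\le2|t|$, the bound $\mathbb E_0|g'_S|\le4\pi$, and the fact that (7) holds separately for every $y$.

Combining the terms through (6) costs a factor $J+2\lesssim\log d$. With (10) and Lemma 3, we arrive at
$$1\lesssim B\log^3d\,\left(\frac\lambda N+\pi\right)\lesssim\frac{B\log^4d}{G_k}.\qquad∎$$

*Remark:* At $k=1$, Theorem 4 gives the exponents $2$ and $1$ familiar from the local and shuffle models. Theorems 3 and 4 show that mixing divides both exponents by exactly $1+\rho$.

### 3.4 Consequences for Poisoning Certificates

When $n\ge d^4$, the restrictions on $\epsilon$ can be dropped, because $\epsilon>c/\sqrt n$ already implies $n\epsilon>cd^2$. For $\delta=n^{-2}$, we meet the condition $\delta\le\epsilon^2$ by applying Theorem 4 with $\max(\epsilon,1/n)$. Its lower bound exceeds $1$, so it applies to $n\epsilon$ itself. Table 1 follows.

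**Table 1.** Smallest privacy cost $n\epsilon$ of a useful release for $n\ge d^4$. The middle column omits powers of $\log d$, and the last omits powers of $\log n$.

| Release | $\delta=0$ | $\delta=n^{-2}$ |
|---|---|---|
| DP-InstaHide, any width | at least $d^2$ | not determined here |
| Best randomizer, no mixing | $d^2$ | $d$ |
| Best randomizer, width $k\le\log_2(d/\log d)$ | $d^2(1+\rho)^{-k}$ | $d(1+\rho)^{-k/2}$ |
| Best randomizer, best width | $d^{2/(1+\rho)}$ | $d^{1/(1+\rho)}$ |

Theorem 1 preserves the attacker's cost within a factor $e$ for up to a $1/(n\epsilon)$ fraction of poisoned records. At $\rho=1/2$, for example, this fraction is $O(d^{-2})$ for DP-InstaHide. It is $d^{-4/3}$ for top-two mixup, and no useful mixing release obtains more from Theorem 1, up to logarithmic factors.

## 4 Discussion

On the correlated-pair task, the value of mixing depends on the randomizer that follows it. With Laplacian noise and pure DP, mixing does no better than the best unmixed release, up to logarithms. With noisy selection, the gain grows exponentially at small widths. It stops at an exponent determined by which moments of the likelihood ratio stay bounded as $k$ grows.

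These results concern one unlabeled task and independently drawn, equally weighted groups. They limit DP certificates and do not assert that an attack succeeds beyond the certified budget. We have not determined the optimal cost at each width between $\log_2(d/\log d)$ and $\log^2d$. The logarithmic factors are large, so we make no claim about performance on image benchmarks.
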